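# Guarantees for Alternating Least Squares with Near-Linear Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least squares (ALS) is the standard method for fitting a sum of rank-one terms to a tensor, but little is known about its behavior from a random start. Arvanitakis, Srinivas and Vijayaraghavan (NeurIPS 2025) showed that a parallel version fits a well-conditioned third-order tensor of rank $r$ with $k=O(r^2)$ terms. They asked whether fewer terms suffice.

We analyze standard, unmodified ALS on orthogonal and random third-order tensors with components of equal size. With $k\le r^{1+\varepsilon}$ terms, it reaches relative error $r^{-\Omega(1)}$ in $O(\log\log r)$ sweeps and finds almost all of the true components. Outside an explicit set of ranks, $k=O(r)$ terms suffice for any fixed accuracy. The error stays at $1-o(1)$ until two sweeps before it becomes small. The analysis rests on a new stability theorem for Khatri–Rao least squares that tolerates arbitrary corruption of some columns.

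## 1 Introduction

Many estimation problems reduce to approximating a tensor $T\in\mathbb R^{n\times n\times n}$ by minimizing

$$\Big\|T-\sum_{j=1}^k x_j\otimes y_j\otimes z_j\Big\|_F^2. \tag{1}$$

ALS minimizes this non-convex objective over one factor matrix at a time. When $T$ has rank $r$, taking $k>r$ makes the optimization easier.

The work of [ASV25] gave a global guarantee with $k=O(r^2)$. After one iteration, the products $x_j\otimes y_j$ span an $r^2$-dimensional space containing every slice of $T$, so the next solve is exact. No column has to approach a true component, and the argument gives nothing for $k<r^2$.

The experiments in [ASV25] use random factors with $n\gg r$. They show standard ALS reaching small error far below $k=r^2$. That paper asks how much overparameterization standard ALS needs. The open problem [ASV26] asks whether $r^2$ is an inherent barrier, and presents this as a question about feature learning.

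**Question.** *Can unmodified ALS, started at random, find the components of a third-order tensor with about $r$ terms?*

We prove that it can, for a class that includes orthogonal tensors with equal weights and random tensors in high dimension.

- For every large $r$, an explicit $k\le r^{1+\varepsilon}$ gives relative squared error $r^{-c}$. The exponent $1$ is optimal, since a rank-$k$ model has relative squared error at least $1-k/r-o(1)$.
- Unless $\log r$ is close to a Fibonacci number, the error is $O((r/k)^{1/4})$ for every $k$ between $r$ and $r^{1+\alpha_0}$, where $\alpha_0>0$ is a constant.
- The drop in error is abrupt and occurs at sweep $\frac13\log_\varphi\log r+O(1)$, where $\varphi$ is the golden ratio. No analysis of a bounded number of sweeps can detect it.

Our error bound vanishes as $r$ grows. We do not prove convergence to exactly zero for fixed $r$, and we do not cover general well-conditioned factors.

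### 1.1 Related Work

**Overparameterized decomposition.** Wang et al. [WWL+20] analyze a variant of gradient descent with $k=O(r^{7.5}\log n)$. The guarantee of [ASV25] is exact and covers more tensors than ours, but it needs quadratically many terms. Zhang et al. [ZTY+26] study versions of the problem in [ASV26], including lower bounds for constrained variants of ALS.

**Convergence of standard ALS.** Local convergence is studied in [Usc12] and, for orthogonal and incoherent tensors, in [HINW25]. The latter also obtains a global statement for small tensors by restarting until the initialization lies in the local basin. We analyze a single run from a typical initialization.

**The tensor power method.** On an orthogonal tensor, the power method converges rapidly to the component favored by its starting point [AGH+14, SV17]. Sharan and Valiant [SV17] use this to analyze an orthogonalized variant of ALS. We use the same growth mechanism. The new difficulty is that standard ALS couples more than $r$ such iterations through an inverse Gram matrix, which becomes ill conditioned when columns approach the same component.

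## 2 Algorithm, Results, and Preliminaries

**Algorithm 1** (standard ALS, in exact arithmetic)

1. Draw $Y^{(0)},Z^{(0)}\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1)$ entries.
2. Repeat the following *sweep*: minimize (1) over $X$, then over $Y$, then over $Z$. Always use the latest factors, and take the pseudoinverse solution.

The *error* is (1) divided by $\|T\|_F^2$. It never increases.

Call $T=\sum_{i=1}^r a_i\otimes b_i\otimes c_i$ *nearly orthonormal* if each of its three factor matrices $A$ satisfies $\|A^\top A-I\|\le 1/r$. Orthonormal factors qualify for every $n\ge r$. Up to overall scale, independent Gaussian factors qualify with high probability when $n\ge Cr^3$.

**Theorem 2.1** (Near-linear overparameterization). *For every $\varepsilon>0$ there is $c>0$ such that, for every large $r$, there is an explicit $k\le r^{1+\varepsilon}$ with the following property. On any nearly orthonormal tensor of rank $r$, with probability $1-o(1)$, Algorithm 1 reaches error at most $r^{-c}$ within $O(\log\log r)$ sweeps.*

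**Theorem 2.2** (Linear overparameterization). *For every $\eta\in(0,\frac1{10}]$ there are $\alpha_0,C>0$ such that the following holds. Suppose that no Fibonacci number lies between $(1-\eta)\log r$ and $(1+\eta)\log r$, and let $r\le k\le r^{1+\alpha_0}$. On any nearly orthonormal tensor of rank $r$, with probability $1-o(1)$, Algorithm 1 reaches error at most $C(r/k)^{1/4}$ within $O(\log\log r)$ sweeps.*

The excluded ranks occupy an $O(\eta)$ fraction of the $\log\log r$ axis. Theorem B.1 contains both results, along with the statements about timing and component recovery.

### 2.1 Notation and Preliminaries

Put $L=\log r$, $m=k/r$ and $\Lambda=m\exp(L^{2/3})$. We write $a\lesssim b$ for $a\le\Lambda^Cb$, and $a\asymp b$ for equality up to absolute constant factors.

Constants $c,C$ may depend on $\eta$, but not on $\alpha_0$ or the iteration number. We choose $\alpha_0$ last, so that every factor $\Lambda^C$ is smaller than the fixed powers of $r$ with which it is compared. "With high probability" means probability $1-o(1)$ as $r\to\infty$.

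The entrywise and Khatri–Rao products are $\circ$ and $\odot$. Powers, quotients and exponentials of $r\times k$ matrices are entrywise. For a matrix $M$, we write $M_j$ for column $j$, $\|M\|$ for the spectral norm, $\|M\|_{\max}$ for the largest absolute entry, and $\|M\|_{\rm col}$ for the largest column norm. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero.

## 3 Analysis of the Algorithm

**Coordinates.** In each mode, take the columns of $A(A^\top A)^{-1/2}$ as the first $r$ basis vectors. Then $T$ is supported on $[r]^3$, and each flattening $\mathcal T\in\mathbb R^{r\times r^2}$ satisfies

$$\mathcal T(x\otimes y)=x\circ y+N(x\otimes y),\qquad \|N\|\le4/r.$$

Number the iterates $Y^{(0)},Z^{(0)},X^{(1)},Y^{(1)},\dots$ by $t=0,1,2,\dots$. Iterate $t\ge2$ is computed from the previous two, and its columns lie in $\mathbb R^r$.

**The uncoupled trajectory.** Let $g,g'$ be the first $r$ rows of $Y^{(0)},Z^{(0)}$. Running the power method separately in each column gives $P_0=g$, $P_1=g'$ and $P_t=P_{t-2}\circ P_{t-1}$. Thus

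$$P_t=g^{F_{t-1}}\circ g'^{F_t},$$

where $F_t$ are the Fibonacci numbers, with $F_{-1}=1$ and $F_0=0$. Its degree is $d_t=F_{t+1}$. Put $\beta_t=d_t/L$.

Let $\xi_t$ be the positive deterministic multiple of $P_t$ whose entries have variance $1/r$. Define $\kappa_t$ by $\xi_t=\kappa_t\,\xi_{t-2}\circ\xi_{t-1}$. Let $U_t$ be $\xi_t$ with its columns normalized.

**The ALS trajectory.** Given factors $X,Y$ with invertible Gram matrix $G=X^\top X\circ Y^\top Y$, the update is $\mathcal T(X\odot Y)G^{-1}$. Rescaling input columns only rescales output columns. We may therefore replace $G^{-1}$ by

$$\Psi(G)=G^{-1}\operatorname{diag}(G^{-1})^{-1}.$$

Set $V_0=\xi_0$, $V_1=\xi_1$, $H_0=Y^{(0)\top}Y^{(0)}/n$ and $H_1=Z^{(0)\top}Z^{(0)}/n$. For $t\ge2$, put $H_t=V_t^\top V_t$ and $G_t=H_{t-2}\circ H_{t-1}$. As long as these last matrices are invertible, iterate $t$ is a column rescaling of

$$V_t=\kappa_t\mathcal T(V_{t-2}\odot V_{t-1})\Psi(G_t)=\kappa_tV_{t-2}\circ V_{t-1}+\iota_t. \tag{2}$$

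The second equality defines the *interaction* $\iota_t$.

Let $t_0$ be the last index with $\beta_{t_0}\le\frac13$, and let $\tau$ be the first with $\beta_\tau>1-\eta$. Then $t_0+3\le\tau\le t_0+4$. For $t\ge t_0-O(1)$ we have $\beta_{t+1}=\varphi\beta_t+O(L^{-2})$. Ignoring this last term changes our powers of $r$ only by constant factors.

Our main technical result says that most columns follow the uncoupled trajectory.

**Theorem 3.1.** *Let $r\le k\le r^{1+\alpha_0}$. With high probability, for $t\in\{\tau,\tau+1\}$, a column rescaling of iterate $t$ is within Frobenius distance $r^{1/2-c}$ of $U_t$.*

At time $\tau$, many uncoupled columns are close to basis vectors. This will imply small error at the next update. The proof of Theorem 3.1 has three stages.

1. While $\beta_t$ is below a small constant, the iterates are Lipschitz functions of the initialization. Gaussian concentration and sign symmetry make the interaction small in every entry.
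2. Through $t_0+2$, we record errors on large entries multiplicatively and errors on small entries additively. This prevents the power method from amplifying them too quickly.
3. After that, a few columns may already have collided. We give up control of those columns and show that they cannot spoil most of the others.

## 4 Stability of Least Squares through Anti-Concentration

Standard perturbation bounds do not handle the third stage. The actual Khatri–Rao matrix may be singular, and some coefficients may be arbitrarily large. The following deterministic theorem needs good conditioning only for a reference problem.

**Theorem 4.1.** *Fix $c>0$ and a set of columns $\mathcal S\subseteq[k]$. Let $X^\circ,Y^\circ\in\mathbb R^{r\times\mathcal S}$ have column norms in $[\frac12,2]$ and spectral norms $\lesssim1$. Suppose that $\sigma_{\min}(X^\circ\odot Y^\circ)\ge\frac12$, and that*

$$\|X^\circ v\|\gtrsim\|v\|\quad\text{for every }v\text{ with at most }r^{1-c}\text{ nonzero entries.} \tag{3}$$

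*Let $X,Y\in\mathbb R^{r\times k}$ have column norms at most $5$, and suppose*

$$k-|\mathcal S|+\|X_{\mathcal S}-X^\circ\|_F^2+\|Y_{\mathcal S}-Y^\circ\|_F^2\le s,\qquad 1\le s\le r^{1-2c}.$$

*Let $Z$ be any least squares solution for $(X,Y)$, and let $Z^\circ$ be the solution for $(X^\circ,Y^\circ)$. Then*

$$\sum_{j\in\mathcal S}\min\{1,\|Z_j-Z_j^\circ\|^2\}\lesssim s.$$

The idea is to contract the fitted tensor with a Gaussian vector. However large their coefficients, the corrupted columns then contribute a matrix of low rank. Condition (3) forces a change in many of the other coefficients to have high rank, so the two cannot cancel.

We verify (3) with the next lemma. Its proof adapts the scale-by-scale argument used for sparse random matrices by Basak and Rudelson [BR17].

**Lemma 4.2.** *Fix $c\in(0,1)$. An $r\times k$ matrix with i.i.d. symmetric entries, bounded by $r^{-c}$ and with variance in $[\frac1{2r},\frac1r]$, satisfies (3) with high probability.*

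Both proofs are in Appendix C.3.

## 5 Conclusion

On orthogonal and random tensors, standard ALS reaches vanishing error with nearly linear overparameterization, and it does so by finding the components. It remains to understand the dynamics after the drop, including whether the error tends to zero for fixed $r$. We expect that the Fibonacci restriction can be removed by analyzing one more update, during which a substantial share of the columns interact.

# A More Preliminaries

## A.1 Standard tools

We have $\|(P\odot Q)v\|=\|P\operatorname{diag}(v)Q^\top\|_F$, and $P\circ Q$ is a submatrix of $P\odot Q$. Hence

$$\|P\circ Q\|\le\|P\odot Q\|=\|Q\odot P\|\le\|P\|\,\|Q\|_{\rm col}. \tag{4}$$

For positive definite $G$, block inversion gives

$$\|(\Psi(G)-I)_j\|\le\|G^{-1}\|\,\|\operatorname{off}(G)_j\|. \tag{5}$$

We use the following tail bounds for independent summands. The first two concern matrices of dimension at most $D$ and hold with probability at least $1-p$ [Tro12].

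- *Matrix Chernoff.* A sum of positive semidefinite matrices of norm at most $1$, whose mean has norm $\mu$, has norm $O(\mu+\log(D/p))$.
- *Matrix Bernstein.* Let $M_i$ be centered with $\|M_i\|\le b$, and let both $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$ have norm at most $v$. Then $\|\sum M_i\|=O(\sqrt{v\log(D/p)}+b\log(D/p))$.
- *Lower tail* [Mau03]. For i.i.d. $Z_1,\dots,Z_r\ge0$, we have $\mathbb P(\sum Z_i\le\frac r2\mathbb EZ_1)\le\exp(-r(\mathbb EZ_1)^2/(8\mathbb EZ_1^2))$.

**Lemma A.1.** *Let $\Omega$ have standard Gaussian measure at least $\frac12$. Let $M:\Omega\to\mathbb R^{p\times k}$, with $p\le k$, be $\lambda$-Lipschitz in Frobenius norm, and suppose $\mathbb E[M1_\Omega]=0$. Outside a subset of measure $1/r$,*

$$\|M\|_{\max}\le L\lambda,\qquad\|M\|\le C\sqrt k\,\lambda.$$

*Proof.* For unit $u,v$, extend $u^\top Mv$ to a $\lambda$-Lipschitz function $f$ on the whole space. The Gaussian Poincaré inequality gives

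$$|\mathbb Ef|\,\mathbb P(\Omega)=|\mathbb E[(f-\mathbb Ef)1_\Omega]|\le\lambda.$$

Gaussian concentration then gives $\mathbb P(|f|>(2+x)\lambda)\le2e^{-x^2/2}$. Take a union bound over coordinate vectors and over $\frac14$-nets of the two spheres. ∎

## A.2 The uncoupled trajectory

Let $\omega=\varphi^{-2}$ and $h=\omega^\omega(1-\omega)^{1-\omega}$. Then $0.665<\log(1/h)<0.6651$. For each entry, define

$$R=\frac{g^2+g'^2}2,\qquad S=\frac{|g|^{2\omega}|g'|^{2-2\omega}}{2h}.$$

We call $S$ the *score*. The variable $R$ is standard exponential. The ratio $S/R$ depends only on the polar angle and has maximum $1$, attained nondegenerately. Laplace's method gives

$$\mathbb P(S>u)\asymp e^{-u}/\sqrt{1+u}. \tag{6}$$

Put $\theta_t=F_{t-1}-\omega d_t$, so that $|\theta_t|=\varphi^{-t-1}\le1/d_t$. Stirling's formula gives $\mathbb EP_t^2\asymp(2hd_t/e)^{d_t}$. Therefore

$$\kappa_t^2\asymp rh^{d_t},\qquad r\xi_t^2\le C(eR/d_t)^{d_t},\qquad r\xi_t^2\asymp(eS/d_t)^{d_t}|g/g'|^{2\theta_t}. \tag{7}$$

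Polar coordinates also give

$$\mathbb E[r\xi_t^2\,1_{R\le u}]=\mathbb P(\operatorname{Gamma}(d_t+1)\le u). \tag{8}$$

Two exponents will recur:

$$q(\beta)=\beta\log(2e/\beta)-1,\qquad \psi(\beta)=\begin{cases}1-\beta+\beta\log\beta,&\beta\le1,\\0,&\beta>1.\end{cases}$$

The function $q$ increases on $(0,2)$. Call an entry *$t$-light* if $d_t<\sqrt L$ or $S\le d_t$, and *$t$-heavy* otherwise. Put $\ell=\exp(L^{0.6})$.

**Lemma A.2.** *With high probability, the following hold for all $t\le\tau+1$ and all columns $j\ne l$.*

*(a) $\|U_t\|\lesssim1$ and $|\langle U_{t,j},U_{t,l}\rangle|\le L\|U_{t,j}\circ U_{t,l}\|$.*

*(b) Every entry has $R\le2L+\log(mL)$, and $\|\xi_t\|_{\max}^2\lesssim r^{q(\beta_t)}$. If $t\le t_0$, then $\|\xi_{t,j}\|=1+o(1)$ and $\|\xi_{t,j}\circ\xi_{t,l}\|\lesssim r^{-1/2}+r^{q(\beta_t)}$.*

*(c) On $t$-light entries, $|\xi_{t+1}/\xi_t|\le\ell$ and $|\xi_{t+2}/\xi_t|\le\ell$. On $t$-heavy entries, $|\xi_t|\ge e^{d_t/2}/(\ell\sqrt r)$.*

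*(d) Suppose $\beta_t\ge0.1$. At the row $i$ of largest score in column $j$, we have $U_t(i,j)^2\gtrsim r^{-\psi(\beta_t)}$. Also $\|\xi_{t,j}\|\lesssim1+\|\xi_{t,j}\|_\infty$. If moreover $\beta_t\le1-\eta$, then $\|\xi_{t,j}\|\gtrsim1+\|\xi_{t-1,j}\|$.*

*In addition, let $\nu_t=\mathbb E\|U_{t-2,j}\circ U_{t-1,j}\|^2$. Then:*

*(e) If $0.1\le\beta_{t-2}\le1-\eta$, then $\nu_t\lesssim r^{-\psi(\beta_{t-2})}$. If also $\beta_{t-1}\le1-\eta$, then $\nu_t\lesssim\kappa_t^{-2}$.*

*Proof.* Given $|g|,|g'|$, the signs of all entries of any two consecutive matrices $U_t$ are independent and uniform, because the Fibonacci recursion is invertible modulo $2$. The columns of $U_t$ are independent and have covariance $I/r$. Matrix Chernoff and Hoeffding's inequality give (a).

A union bound and (7) give the first sentence of (b). For $t\le t_0$, we have $q(\beta_t)<-0.06$. By (8), truncation at $R\le2L+\log(mL)$ retains a $1-o(1)$ fraction of the variance. Scalar Bernstein gives the rest of (b).

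Call a column *regular* if all its values $|g|,|g'|$ lie in $[r^{-4},L]$, and if its number $n(u)$ of scores exceeding $u$ satisfies

$$n(u)\le L^2(1+re^{-u})\quad(u\ge0),\qquad n(u)\ge re^{-u}/L\quad(0\le u\le L-4\log L).$$

By (6) and Chernoff bounds at integer $u$, a column is irregular with probability $O(r^{-3})$. On regular columns, (7) gives

$$r\xi_t^2=(eS/d_t)^{d_t}\exp\big(O(1+L/d_t)\big). \tag{9}$$

The function $d\mapsto(eS/d)^d$ increases up to $d=S$ and decreases afterwards. This proves (c) when $d_t\ge\sqrt L$. For smaller $d_t$, the two ratios are $\kappa_{t+1}|\xi_{t-1}|$ and $\kappa_{t+2}|\xi_{t+1}|$, and both are at most $(CL)^{2\sqrt L}\le\ell$. We use (c) only for $t\ge2$.

For (d), write $d=d_t$. The largest score $S_*$ is at least $L-4\log L$. Grouping scores into unit intervals gives

$$\sum_i(S_i/S_*)^d\lesssim\max_{0\le u\le L}re^{-u}(u/L)^d=r^{\psi(\beta_t)}.$$

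This is the first claim. Since $(eu/d)^d\le e^u$, scores at most $L$ contribute $\lesssim1$ to each of $\|\xi_{t,j}\|^2$ and $\|\xi_{t-1,j}\|^2$. At most $2L^2$ scores exceed $L$, which gives the second claim.

Now suppose $d\le(1-\eta)L$. At least $re^{-d}/L$ scores exceed $d$, so $\|\xi_{t,j}\|\gtrsim1$. On scores above $L$, monotonicity gives $|\xi_{t-1}|\lesssim|\xi_t|$. This completes (d).

For (e), irregular columns contribute $O(r^{-3})$. On regular columns, the lower bounds in (d) give

$$\nu_t\lesssim\mathbb E\|\xi_{t-2,j}\|_\infty^2,\qquad \nu_t\lesssim\kappa_t^{-2}\,\mathbb E\|\xi_{t,j}\|^2=\kappa_t^{-2},$$

under the respective hypotheses. With $d=d_{t-2}\le L$, inequality (7) bounds the first expectation by

$$Cr^{-1}\big(r\,\mathbb E(eR/d)^L\big)^{d/L}\lesssim r^{-1}(eL/d)^d=r^{-\psi(\beta_{t-2})}.\qquad∎$$

# B Formal statements of the theorems

Let $\operatorname{err}_t$ be the error just after iterate $t$ is computed.

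**Theorem B.1.** *For every $\eta\in(0,\frac1{10}]$ there are $\alpha_0,C>0$ with the following property. Let $T$ be nearly orthonormal, and let $k=r^{1+\alpha}$ with $0\le\alpha\le\alpha_0$. Assume one of these conditions:*

- *(i) $\beta_\tau\ge1+\eta$;*
- *(ii) $\alpha\ge L^{-1/4}$ and $\beta_\tau\ge1-\sqrt\alpha/4$.*

*Then, with high probability:*

1. *$\operatorname{err}_t\ge1-r^{-3/4}$ for $2\le t\le t_0$.*
2. *For all but $Crm^{-1/4}$ components, some column is within angle $Cm^{-1/8}$ of the corresponding true factor, up to sign, in both iterates $\tau$ and $\tau+1$.*
3. *$\operatorname{err}_t\le Cm^{-1/4}$ for all $t\ge t_0+6$.*

Since $t_0=\log_\varphi L+O(1)$, case (i) gives Theorem 2.2.

To deduce Theorem 2.1, set

$$\alpha_1=\min\{\varepsilon,\alpha_0(\tfrac1{10}),\tfrac1{10}\},\qquad\eta_2=\sqrt{\alpha_1}/8,\qquad\alpha_2=\min\{\alpha_1,\alpha_0(\eta_2)\}.$$

Let $F$ be the least Fibonacci number above $0.9L$. If $F\ge(1-\eta_2)L$, take $k=\lfloor r^{1+\alpha_1}\rfloor$ and apply (ii) with $\eta=\frac1{10}$. Otherwise, the next Fibonacci number exceeds $1.3L$. Take $k=\lfloor r^{1+\alpha_2}\rfloor$ and apply (i) with $\eta=\eta_2$.

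# C Analysis and Proofs

## C.1 The early stage

**Lemma C.1.** *There is an absolute constant $\beta_*\in(0,0.1)$ such that, with high probability, every $t\ge2$ with $\beta_t\le\beta_*$ satisfies*

$$\|G_t^{-1}\|=O(1),\qquad\|\iota_t\|_{\max}\le r^{-0.97},\qquad\|\iota_t\|_{\rm col}\lesssim r^{-1/2}.$$

*Proof.* All Lipschitz constants refer to the Frobenius norm and to the variables $(Y^{(0)},Z^{(0)})$.

On the convex set where every $R\le3L$, both $\|\xi_t\|_{\max}$ and $\operatorname{Lip}(\xi_t)$ are at most $b_t/\sqrt r$, where $b_t=(CL/d_t)^{d_t}$. Put $\zeta=r^{1/1000}$. The degrees grow geometrically, so for sufficiently small $\beta_*$,

$$\prod_{\beta_t\le\beta_*}(CLb_t)\le\zeta.$$

Start from the event of Lemma A.2. Intersect it with the event that $Y^{(0)},Z^{(0)}$ have spectral norms $\lesssim\sqrt n$ and column norms $(1+o(1))\sqrt n$. We shrink this event by $O(\log L)$ applications of Lemma A.1.

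Each resulting event is invariant under flipping the sign of a column of $Y^{(0)}$ or $Z^{(0)}$. Such a flip multiplies the corresponding columns of $V_t$ and $\xi_t$ by $(-1)^{F_{t-1}}$ or $(-1)^{F_t}$. At least one of these signs is negative. Hence all of the following matrices have mean zero on these events:

$$\Delta_t=V_t-\xi_t,\quad M_t=\kappa_t\mathcal T(V_{t-2}\odot V_{t-1}),\quad \operatorname{off}(H_t),\quad E_t=\operatorname{off}(G_t).$$

We show by induction that $\Delta_t$ is $\lambda_t$-Lipschitz, where

$$\lambda_t\le\zeta^{13}/r,\qquad\|\Delta_t\|_{\max}\le L\lambda_t,\qquad\|\Delta_t\|\le C\sqrt k\,\lambda_t. \tag{10}$$

We may take $\lambda_0=\lambda_1=0$.

For $s<t$, (10) implies that $\|V_s\|\lesssim1$. It also bounds $\|V_s\|_{\max}$ and $\operatorname{Lip}(V_s)$ by $2b_s/\sqrt r$. Thus $H_s$ has diagonal entries $1+o(1)$ and is $\zeta^2r^{-1/2}$-Lipschitz. These statements also hold for $s=0,1$. Lemma A.1 gives

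$$\|\operatorname{off}(H_s)\|_{\max}\le\zeta^3r^{-1/2}.$$

The product rule for differences now gives $\operatorname{Lip}(M_t)\le\zeta r^{-1/2}$ and $\operatorname{Lip}(E_t)\le2\zeta^5/r$. By Lemma A.1,

$$\|M_t\|\le\zeta^2,\qquad\|E_t\|\le\zeta^6r^{-1/2}.$$

In particular, $\|G_t^{-1}\|=O(1)$.

Put $J=\operatorname{diag}(G_t)^{-1}E_t$. Then $\operatorname{Lip}(J)\le C\zeta^8/r$, and

$$\Psi(G_t)=(I+J)^{-1}\operatorname{diag}\big((I+J)^{-1}\big)^{-1}.$$

Consequently $\|\Psi(G_t)-I\|\le C\zeta^6r^{-1/2}$ and $\operatorname{Lip}(\Psi(G_t))\le C\zeta^8/r$. Since

$$\iota_t=M_t(\Psi(G_t)-I)+\kappa_tN(V_{t-2}\odot V_{t-1}),$$

we obtain $\operatorname{Lip}(\iota_t)\le\zeta^{11}/r$. Finally,

$$\Delta_t=\kappa_t(V_{t-1}\circ\Delta_{t-2}+\Delta_{t-1}\circ\xi_{t-2})+\iota_t. \tag{11}$$

We can therefore take $\lambda_t=CLb_t(\lambda_{t-1}+\lambda_{t-2})+\zeta^{11}/r$. The choice of $\beta_*$ gives $\lambda_t\le\zeta^{13}/r$, and Lemma A.1 completes the induction. Equations (10) and (11) also give $\|\iota_t\|_{\max}\le r^{-0.97}$.

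The column bound must not lose powers of $\zeta$. For it, first note that $\|M_t\|\le2\|V_t\|\lesssim1$. Next, write $H_{t-2}=\bar H+H'$, where

$$\|\operatorname{off}(\bar H)\|_{\max}\lesssim r^{-1/2},\qquad\|H'\|\lesssim r^{-0.48}.$$

For $t\ge4$, take $\bar H=\xi_{t-2}^\top\xi_{t-2}$ and use Lemma A.2(a,b), noting that $q(0.1)<-\frac12$. For $t=2,3$, take $H'=0$ and apply Lemma A.1, since $\operatorname{Lip}(H_0),\operatorname{Lip}(H_1)\lesssim r^{-1/2}$. It follows that

$$\|E_t\|_{\rm col}\le\|\operatorname{off}(\bar H)\|_{\max}\|H_{t-1}\|+\|H'\|\,\|\operatorname{off}(H_{t-1})\|_{\max}\lesssim r^{-1/2}.$$

Now use (5) and $\kappa_t\|N\|=O(r^{-1/2})$. ∎

## C.2 The middle stage

Only a bounded number of updates remain, so from here on we may lose a power of $\Lambda$ at each one. Call a matrix $\delta$ *tame* if $\|\delta\|_{\rm col}\lesssim1$ and $\|\delta\|_{\max}\lesssim r^{-\beta_*/2}$.

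**Lemma C.2** (Interaction bound). *Fix $t\le\tau+1$, $c>0$, and a set of columns $\mathcal S$ determined by $|g|,|g'|$. Let $U,U'$ be the restrictions of $U_{t-2},U_{t-1}$ to $\mathcal S$. With high probability, if $\|U\|_{\max}\le r^{-c}$, the following holds simultaneously for all*

$$X=U\circ e^\delta+\rho,\qquad Y=U'\circ e^{\delta'}+\rho'$$

*with $\delta,\delta'$ tame, $\|\rho\|_{\rm col}\lesssim r^{-1/2}$ and $\|\rho'\|_{\rm col}\le r^{-c}$.*

*The singular values of $K=X\odot Y$ lie in $[\frac12,2]$. Put*

$$w=\|U\circ U'\|_{\rm col}+\|\rho'\|_{\rm col}+r^{-1/2},\qquad\mathcal I=\mathcal TK\,\Psi(K^\top K)-X\circ Y.$$

*Then $\|\mathcal TK\|\lesssim w$, and*

$$\|\mathcal I\|_{\rm col}\lesssim w\,(1+\|\rho'\|_F)\Big(r^{-1/2}+\max_{j\ne l}\|U_j\circ U_l\|\Big), \tag{12}$$

$$\|\mathcal I\|_F\lesssim w\,\big(1+\sqrt r\,\nu_t+\|\rho'\|_F\big). \tag{13}$$

*Proof.* Condition on the magnitudes and on $U'$. Let $H=\operatorname{off}(U'^\top U')$, and let $D_i$ be the diagonal matrix formed from row $i$ of $U$. The Gram matrix of $U\odot U'$ is $I+\sum_iD_iHD_i$.

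The summands are independent and centered, with norms at most $r^{-2c}\|H\|$. The matrix $\sum_i\mathbb E(D_iHD_i)^2$ is diagonal, with entries at most $r^{-2c}\|H\|^2$. Matrix Bernstein shows that the sum has norm $\lesssim r^{-c}$.

By (4), $\|X\|\lesssim1$ and $\|Y\|\lesssim1+\|\rho'\|_F$. Apply (4) also to

$$K-U\odot U'=(X-U)\odot U'+X\odot(Y-U').$$

Its norm is $o(1)$, which proves the singular value claim.

The matrix $U\circ U'$ is $(U_t)_{\mathcal S}$ with its columns multiplied by numbers at most $w$. Expanding $X\circ Y$ and using (4) gives $\|\mathcal TK\|\lesssim w$.

For $j\ne l$,

$$\langle U_j\circ e^{\delta_j},U_l\circ e^{\delta_l}\rangle-\langle U_j,U_l\rangle=\langle U_j\circ U_l,\,e^{\delta_j+\delta_l}-1\rangle.$$

Cauchy–Schwarz and Lemma A.2(a) therefore give

$$|\langle X_j,X_l\rangle|\lesssim\|U_j\circ U_l\|+r^{-1/2},\qquad|\langle Y_j,Y_l\rangle|\lesssim\|U'_j\circ U'_l\|+\|\rho'_j\|+\|\rho'_l\|.$$

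Let $E=\operatorname{off}(K^\top K)$. Then $\|E_j\|\le2\|Y\|\max_{l\ne j}|\langle X_j,X_l\rangle|$. By (5), $\|\mathcal I_j\|\lesssim w\|E_j\|+1/r$. This proves (12).

For (13), use $\sum_l\langle X_j,X_l\rangle^2\lesssim1$ and $\sum_{j,l}\|U'_j\circ U'_l\|^2\lesssim r$. They yield

$$\|E\|_F^2\lesssim1+\|\rho'\|_F^2+\sum_{j\ne l}\|U_j\circ U_l\|^2\|U'_j\circ U'_l\|^2.$$

Extend the last sum to all columns. Columns are independent and rows are exchangeable, so its expectation is at most

$$k^2\sum_{a,b}\big(\mathbb E\,U_{t-2}(a,1)^2U_{t-1}(b,1)^2\big)^2\le k^2\Big(\frac{\nu_t^2}r+\frac1{r(r-1)}\Big).$$

Markov's inequality, with a factor $L$, finishes the proof. ∎

**Lemma C.3** (Multiplicative form of the error). *With high probability, every $t\le t_0$ satisfies*

$$V_t=\xi_t\circ e^{\delta_t}+\rho_t,\qquad\|\rho_t\|_{\rm col}\lesssim r^{-1/2},$$

*where $\rho_t$ is supported on $t$-light entries. Moreover, $\delta_t=\delta_t^{\rm early}+\delta_t^{\rm mid}$, with*

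$$\|\delta_t^{\rm early}\|_{\max}\lesssim r^{-0.47},\qquad\|\delta_t^{\rm early}\|_{\rm col}\lesssim1,\qquad\|\delta_t^{\rm mid}\|_{\rm col}\lesssim r^{-\beta_*/2}.$$

*In particular, $\delta_t$ is tame.*

*Proof.* Set $\delta_t=\rho_t=0$ for $t=0,1$. Given the previous two representations, put

$$\tilde\rho_t=V_t-\xi_t\circ e^{\delta_{t-2}+\delta_{t-1}}.$$

Expand (2) and use Lemma A.2(c). Entrywise,

$$|\tilde\rho_t|\le\big(2\ell+C\sqrt r\,\|\rho_{t-1}\|_{\max}\big)\big(|\rho_{t-2}|+|\rho_{t-1}|\big)+|\iota_t|. \tag{14}$$

On light entries, set $\rho_t=\tilde\rho_t$ and $\delta_t=\delta_{t-2}+\delta_{t-1}$. On heavy entries, set $\rho_t=0$ and $\delta_t=\log(V_t/\xi_t)$. Lemma A.2(c) gives

$$|\delta_t-\delta_{t-1}-\delta_{t-2}|\le C\ell\sqrt r\,e^{-d_t/2}|\tilde\rho_t|. \tag{15}$$

The bounds below make the right side $o(1)$, so the logarithm is defined.

While $\beta_t\le\beta_*$, the first factor in (14) is inductively at most $3\ell$. There are $O(\log L)$ such steps, and $\ell^{O(\log L)}\le\Lambda$. Lemma C.1 therefore gives

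$$\|\tilde\rho_t\|_{\max}\lesssim r^{-0.97},\qquad\|\tilde\rho_t\|_{\rm col}\lesssim r^{-1/2}.$$

For $\beta_*<\beta_t\le\frac13$, apply (12) to all columns, after rescaling them by factors $1+o(1)$. Here $w\lesssim\kappa_t^{-1}$. Also $\beta_{t-2}<0.128$ and $q(0.128)<-\frac12$. Hence $\|\iota_t\|_{\rm col}\lesssim r^{-1/2}$, and (14) gives the same bound for $\tilde\rho_t$. The increment (15) then has column norms $\lesssim r^{-\beta_*/2}$.

Each $\delta_t$ is a sum of increments with Fibonacci coefficients of size $O(L)$. Separating the increments from the two ranges gives $\delta_t^{\rm early}$ and $\delta_t^{\rm mid}$. ∎

For $t>t_0$, extend both parts of $\delta_t$ by the Fibonacci recursion. Define the *reference trajectory*

$$\bar U_t=U_t\circ\exp(\delta_t^{\rm mid}).$$

By (4) and the definition, for $t_0<t\le\tau+1$,

$$\|\bar U_t-U_t\|\lesssim r^{-\beta_*/2},\qquad\bar U_{t-2,j}\circ\bar U_{t-1,j}=w_{t,j}\bar U_{t,j}, \tag{16}$$

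where $w_{t,j}=\|U_{t-2,j}\circ U_{t-1,j}\|$. Let $\mathcal D_t$ be the infimum of the Frobenius distance from iterate $t$ to $\bar U_t$, over all rescalings of its columns by nonzero numbers.

**Lemma C.4.** *Put $\beta=\beta_{t_0+1}\in(\frac13,0.54)$. With high probability, $\mathcal D_{t_0+1}+\mathcal D_{t_0+2}\lesssim r^{0.3}$. If $\beta\le0.4$, the bound improves to $r^{0.2}$.*

*Proof.* Put $\Gamma=1+r^{q(\beta)/2}$. We have $\Gamma\lesssim r^{0.124}$ in general, and $\Gamma\lesssim r^{0.022}$ when $\beta\le0.4$.

First take $t=t_0+1$. In Lemma C.2, we have $w\lesssim\Gamma/\kappa_t$ by Lemma A.2(d). Also $q(\beta_{t-2})\le q(0.207)<-0.323$, and $\sqrt r\,\nu_t\lesssim1$ by Lemma A.2(e). Equations (12)–(14) give

$$V_t=\xi_t\circ e^{\delta_t}+\tilde\rho_t,\qquad\|\tilde\rho_t\|_{\rm col}\lesssim r^{-0.199},\qquad\|\tilde\rho_t\|_F\lesssim\Gamma.$$

These bounds persist after dividing column $j$ by $\|\xi_{t,j}\|\gtrsim1$.

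Now take $t=t_0+2$, with both inputs normalized in this way. Write them as $X,Y$, in the notation of Lemma C.2. Put $\beta'=\beta_{t_0}\in(0.2,\frac13]$ and $b=r^{q(\beta')/2}$. Then $r^{-0.17}\le b\le r^{-0.03}$, so both $\|X\|_{\max}$ and $w$ are $\lesssim b$.

Lemma A.2(d) gives $w_{t,j}^{-1}\lesssim\kappa_t$. Since $\varphi^2\log(1/h)>1.74$,

$$(\kappa_tb)^2\lesssim r^{\beta'(\log(2e/\beta')-1.74)}\le r^{2e^{-1.74}}\le r^{0.352}.$$

Divide column $j$ of $X\circ Y+\mathcal I$ by $w_{t,j}$. Its difference from $U_t\circ e^{\delta_t}$ has three parts.

- The part $\rho\circ U'\circ e^{\delta'}$ contributes $\lesssim1$ in Frobenius norm, by Lemma A.2(c,d), because $\rho$ is supported on $t_0$-light entries.
- The part $X\circ\rho'$ contributes $\lesssim\kappa_tb\,\Gamma$.
- By (13), the interaction contributes $\lesssim\kappa_tb\,(\Gamma+\sqrt r\,\nu_t)$.

Lemma A.2(e) gives $\sqrt r\,\nu_t\lesssim r^{0.082}$, and gives $\sqrt r\,\nu_t\lesssim1$ when $\beta\le0.4$. The total is therefore $\lesssim r^{0.176+0.124}$ in general, and $\lesssim r^{0.176+0.022}$ when $\beta\le0.4$.

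Dropping $\delta^{\rm early}$ from either iterate costs only $\lesssim r^{0.03}$. ∎

## C.3 Stability of least squares

**Proof of Theorem 4.1.**

*Separating a low-rank part.* Let $\theta=\Lambda^{-C}$, with $C$ sufficiently large. Delete the singular values above $\theta$ from $X_{\mathcal S}-X^\circ$, and add what remains to $X^\circ$. The resulting matrix $X'$ satisfies

$$\|X'-X^\circ\|\le\theta,\qquad\|X'-X^\circ\|_F^2\le s,\qquad\operatorname{rank}(X_{\mathcal S}-X')\le s/\theta^2.$$

Define $Y'$ in the same way. Write $K,K^\circ,K'$ for the three Khatri–Rao products. For our choice of $\theta$, the matrix $X'$ satisfies (3), both $X'$ and $Y'$ have column norms in $[\frac13,3]$, and $\sigma_{\min}(K')\ge\frac13$. Also,

$$\|K_{\mathcal S}-K^\circ\|_F^2+\|K'-K^\circ\|_F^2=O(s).$$

*Comparing the fitted tensors.* Let $\Pi,\Pi^\circ$ be the orthogonal projections onto the ranges of $K,K^\circ$. Then $\|(I-\Pi)\Pi^\circ\|_F\le2\|K_{\mathcal S}-K^\circ\|_F$. Hence

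$$\|\Pi-\Pi^\circ\|_F^2=\operatorname{rank}\Pi-|\mathcal S|+2\|(I-\Pi)\Pi^\circ\|_F^2=O(s).$$

Let $v\in\mathbb R^r$ be standard Gaussian, and put

$$a=(Z_{\mathcal S}-Z^\circ)^\top v,\qquad M=X'\operatorname{diag}(a)Y'^\top.$$

The least squares equations are $KZ^\top=\Pi\mathcal T^\top$ and $K^\circ Z^{\circ\top}=\Pi^\circ\mathcal T^\top$. Identify vectors in $\mathbb R^{r^2}$ with matrices. Then $M$ differs by a matrix of rank at most $s_1=\lceil s+2s/\theta^2\rceil$ from

$$Q=(\Pi-\Pi^\circ)\mathcal T^\top v-(K'-K^\circ)Z^{\circ\top}v.$$

Since $\|\mathcal T\|\le2$ and $\|Z^\circ\|\le4$, we have $\mathbb E\|Q\|_F^2=O(s)$.

*Bounding most coefficients.* Let $a_1^*\ge a_2^*\ge\cdots$ be the sorted magnitudes of $a$. Put $s_0=\lfloor r^{1-c}\rfloor$.

Any $p$ columns of $Y'$ have squared Frobenius norm at least $p/9$ and spectral norm $\lesssim1$. We can therefore fix $p\lesssim s$ so that any $p$ columns have at least $2s_1$ singular values above $\frac15$. For large $r$, we have $p\le s_0/2$.

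Let $I$ index the largest $s_0$ entries of $a$. By (3), $\|(X'_I)^\dagger\|\lesssim1$, and

$$\big\|(X'_I)^\dagger M-\operatorname{diag}(a_I)(Y'_I)^\top\big\|\lesssim a^*_{s_0}.$$

Singular value number $2s_1$ of $\operatorname{diag}(a_I)(Y'_I)^\top$ is at least $a_p^*/5$. On the other hand, $\sigma_{2s_1}(M)\le\sigma_{s_1}(Q)\le\|Q\|_F/\sqrt{s_1}$. Therefore

$$a_p^*\lesssim\|Q\|_F/\sqrt s+a^*_{s_0}. \tag{17}$$

Let $\hat a$ be $a$ with its largest $p$ entries set to zero, and put $\hat M=X'\operatorname{diag}(\hat a)Y'^\top$. Then $\hat M-Q$ has rank at most $s_1+p$, and $\|\hat M\|\lesssim a_p^*$. The Eckart–Young theorem and (17) give

$$\tfrac19\|\hat a\|^2\le\|\hat M\|_F^2\le\|Q\|_F^2+(s_1+p)\|\hat M\|^2\lesssim\|Q\|_F^2+s(a^*_{s_0})^2.$$

The last term is at most $2(s/s_0)\|\hat a\|^2=O(r^{-c})\|\hat a\|^2$, so it can be absorbed into the left side. It follows that

$$\sum_j\min\{1,a_j^2\}\le p+\|\hat a\|^2\lesssim s+\|Q\|_F^2.$$

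Each $a_j$ is a centered Gaussian with variance $\|Z_j-Z_j^\circ\|^2$. Taking expectations proves the theorem. ∎

**Proof of Lemma 4.2.** Call the matrix $X$. Matrix Bernstein gives $\|X\|\le\Lambda$ with high probability. Put

$$n_p=\min\{\lceil r^{cp}\rceil,\lfloor r^{1-c}\rfloor\},\qquad\vartheta_p=\Lambda^{-3p}.$$

For a sparse unit vector $v$, let $v^{(p)}$ retain its largest $n_p$ entries, and set $v^{(-1)}=0$. Choose the least $p\ge0$ with $\|v-v^{(p)}\|<\vartheta_{p+1}$. Then $p\le\lceil1/c\rceil$. The block $u=v^{(p)}-v^{(p-1)}$ satisfies

$$\|u\|\ge\vartheta_p/2,\qquad\|u\|_\infty^2\le2r^c/n_p.$$

Let $\mathcal V_p$ be the set of $n_p$-sparse vectors in the unit ball having a block of coordinates with these two properties. Fix $y\in\mathcal V_p$. Write $(Xy)_i=A_i+B_i$, where $B_i$ is the contribution of that block. These two variables are independent and symmetric.

The variable $Z_i=B_i^2\,1_{A_iB_i\ge0}$ is at most $(Xy)_i^2$, and

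$$\mathbb EZ_i\ge\frac{\vartheta_p^2}{16r},\qquad\mathbb EZ_i^2\le\frac3{r^2}+r^{-1-2c}\|u\|_\infty^2\le\frac{5r^{-1-c}}{n_p}.$$

By the lower tail bound, $\|Xy\|\ge\vartheta_p/6$ except with probability $\exp(-\Omega(\vartheta_p^4r^cn_p))$.

The set $\mathcal V_p$ contains a $\vartheta_{p+1}$-net of size $\exp(O(n_pL))$. Since $\vartheta_p^4r^c\ge r^{c/2}$, a union bound covers all these nets. Therefore

$$\|Xv\|\ge\vartheta_p/6-2\Lambda\vartheta_{p+1}\ge\vartheta_p/7\gtrsim1.\qquad∎$$

## C.4 The late stage

The remaining updates will amplify errors by at most $r^{\Phi(\beta)}$, up to a power of $\Lambda$, where

$$\Phi(\beta)=\tfrac12\psi(\beta)+\psi(\varphi\beta)+\psi(\varphi^2\beta),\qquad\beta\ge\tfrac13.$$

This function is nonincreasing. Since $\varphi^3\beta>1$,

$$\Phi(\beta)=\tfrac12\big(\psi(\beta)+\psi(\varphi\beta)\big)+\Phi(\varphi\beta). \tag{18}$$

Direct evaluation gives these values, rounded to four decimals.

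| $\beta$ | $\psi(\beta)$ | $\Phi(\beta)$ |
|---|---|---|
| $1/3$ | $0.3005$ | $0.2864$ |
| $0.4$ | $0.2335$ | $0.1879$ |
| $0.5$ | $0.1534$ | $0.0962$ |

The function $s\mapsto\psi(e^s)=\int_s^0|u|e^u\,du$ is log-concave on $s<0$, because it is the tail integral of a log-concave function. Hence $\Phi/\psi$ is nonincreasing. This ratio is below $1$ at $\frac13$, is below $0.63$ at $\frac12$, and equals $\frac12$ on $[1/\varphi,1)$.

It follows that $\Phi<\psi$ and $2\beta\Phi<\psi$ on $[\frac13,1)$. By compactness, there is $\gamma=\gamma(\eta)\in(0,0.01]$ such that

$$\Phi+\gamma\le\psi,\qquad2\beta(\Phi+\gamma)+2\gamma\le\psi\qquad\text{on }[\tfrac13,1-\eta]. \tag{19}$$

**Proof of Theorem 3.1.** We show by induction that, for $t_0+1\le u\le\tau$,

$$\mathcal D_u+\mathcal D_{u+1}\lesssim r^{1/2-\Phi(\beta_u)-\gamma}. \tag{20}$$

Lemma C.4 gives the base case, since $\Phi(\frac13)<0.29$ and $\Phi(0.4)<0.19$.

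Suppose (20) holds for some $u<\tau$. Put $t=u+2$ and $\beta=\beta_u\le1-\eta$.

*Discarding the outliers.* Set $\sigma=1+2\Phi(\beta)+2\gamma$. Let $\mathcal S$ be the set of columns in which every entry has $R\le\sigma L$. Markov's inequality gives, with high probability,

$$k-|\mathcal S|\lesssim r^{1-2\Phi(\beta)-2\gamma}.$$

By (7) and (19), an entry with $R\le\sigma L$ satisfies

$$\xi_u^2\le Cr^{-\psi(\beta)+\beta\log\sigma}\le Cr^{-2\gamma}.$$

By (8), Lemma 4.2 applies to the truncated matrix $\xi_u1_{R\le\sigma L}$, with $c=\gamma/2$.

On $\mathcal S$, Lemma A.2(d) gives $1\lesssim\|\xi_{u,j}\|\lesssim1$. Thus $(U_u)_{\mathcal S}$ satisfies (3) and has entries at most $r^{-c}$. By (16), condition (3) also holds for $X^\circ=(\bar U_u)_{\mathcal S}$.

*Solving the reference problem.* Put $Y^\circ=(\bar U_{u+1})_{\mathcal S}$, and apply Lemma C.2 with $\rho=\rho'=0$. The singular values of $X^\circ\odot Y^\circ$ lie in $[\frac12,2]$. By (16), the reference solution has columns

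$$Z_j^\circ=\mu_j(w_{t,j}\bar U_{t,j}+\mathcal I_j),\qquad\mu_j\in[\tfrac14,4].$$

Equation (13), Lemma A.2(e) and (19) give

$$\|\mathcal I\|_F\lesssim r^{1/2-\psi(\beta)}\le r^{1/2-\Phi(\beta)-\gamma}.$$

*Comparing with ALS.* Rescale iterates $u$ and $u+1$ as in (20). We may assume their column norms are at most $5$, since shrinking a longer column to unit length reduces its distance from the reference. After the inverse rescaling, iterate $t$ is a least squares solution $Z$ for these factors. This remains true when the system is singular.

Apply Theorem 4.1 with $s=\Lambda^Cr^{1-2\Phi(\beta)-2\gamma}\le r^{1-2c}$. It gives

$$\sum_{j\in\mathcal S}\min\{1,\|Z_j-Z_j^\circ\|^2\}\lesssim r^{1-2\Phi(\beta)-2\gamma}.$$

If $j\in\mathcal S$ and $\|Z_j-Z_j^\circ\|\le1$, divide $Z_j$ by $\mu_jw_{t,j}$. Rescale every other column to have norm at most $1$.

Lemma A.2(d), applied at the row of largest score, gives $w_{t,j}\gtrsim r^{-(\psi(\beta)+\psi(\varphi\beta))/2}$. With (18), we conclude that

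$$\mathcal D_t\lesssim r^{(\psi(\beta)+\psi(\varphi\beta))/2}\,r^{1/2-\Phi(\beta)-\gamma}=r^{1/2-\Phi(\varphi\beta)-\gamma}.$$

This proves (20) for $u+1$. At $u=\tau$, equations (16) and (20) give the theorem. ∎

## C.5 Proof of Theorem B.1

**The plateau.** For $2\le t\le t_0$, put $W=\mathcal T(V_{t-2}\odot V_{t-1})$. The proofs of Lemmas C.1 and C.3 give $\|W\|\lesssim\kappa_t^{-1}$ and $\|G_t^{-1}\|=O(1)$. The fitted tensor therefore has squared norm at most

$$\operatorname{tr}(WG_t^{-1}W^\top)\lesssim r\kappa_t^{-2}\lesssim r^{0.222}.$$

For $t=2,3$, the actual Gram matrix is $G_t$ times a power of $n/r\ge1$, which only decreases this quantity. The fit is an orthogonal projection of $T$, and $\|T\|_F^2=(1+o(1))r$. This proves statement 1.

**Localized columns.** Say that column $j$ *leads* row $i$ if $S_{ij}$ is its largest score and

$$\sum_{i'\ne i}(S_{i'j}/S_{ij})^{d_\tau}\le Cm^{-1/4}.$$

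We claim that this event has probability at least $cm^{-3/4}/r$.

*Case (i).* Choose $u_0$ with $\mathbb P(S>u_0)=1/r$. By (6), $L-\log L\le u_0\le L$. For $S\le u_0$,

$$(S/u_0)^{(1+\eta)L}\le e^{-(1+\eta)(u_0-S)}.$$

Grouping scores into unit intervals and using (6) gives

$$r\,\mathbb E\big[(S/u_0)^{(1+\eta)L}1_{S\le u_0}\big]\le C\sum_{p\ge0}\sqrt{p+2}\;e^{-\eta p}=O(1).$$

With probability at least $1/e$, all scores outside row $i$ are at most $u_0$. By Markov's inequality, with constant probability they also satisfy $\sum_{i'\ne i}(S_{i'j}/u_0)^{(1+\eta)L}\le C$.

Independently, $S_{ij}>u_0+\frac12\log m$ with probability at least $cm^{-1/2}/r$. On these events, the sum in the definition of leading is at most

$$C\Big(1+\frac{\log m}{2u_0}\Big)^{-L}\le Cm^{-1/4}.$$

*Case (ii).* Put $\beta'=1-\sqrt\alpha/4$ and $d'=\beta'L\le d_\tau$. Since $S\le R$, with probability at least $\frac12$,

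$$\sum_{i'\ne i}S_{i'j}^{d'}\le2r\,\mathbb ER^{d'}.$$

Independently, $S_{ij}>(1+\alpha/2)L$ with probability at least $cm^{-1/2}/(r\sqrt L)\ge m^{-3/4}/r$. We have $\psi(\beta')\le(1-\beta')^2=\alpha/16$. On these events, Stirling's formula gives

$$\sum_{i'\ne i}(S_{i'j}/S_{ij})^{d'}\le CL\,r^{\psi(\beta')-\beta'\log(1+\alpha/2)}\le m^{-1/4}<1.$$

Thus $S_{ij}$ is the largest score, and increasing $d'$ to $d_\tau$ only decreases the sum. This proves the claim.

**Covering the components.** Columns are independent. A given row therefore has no leader with probability at most $\exp(-cm^{1/4})\le Cm^{-1/4}$.

Changing one column changes the number of rows without a leader by at most one. The bounded differences inequality shows that, with high probability, this number is at most $Crm^{-1/4}+L\sqrt k=O(rm^{-1/4})$.

By (9), a leader of row $i$ is within $Cm^{-1/8}$ of $\pm e_i$ in both $U_\tau$ and $U_{\tau+1}$. By Theorem 3.1, all but $2r^{1-c}$ columns of the two rescaled ALS iterates are within $r^{-c/2}$ of their uncoupled counterparts.

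Choose one leader for each row that has one, and discard the exceptional columns. For sufficiently small $\alpha_0$, all but $O(rm^{-1/4})$ rows retain a column within $Cm^{-1/8}$ of $\pm e_i$ in both iterates. The true factors are within $1/r$ of the basis vectors. This proves statement 2.

**The error.** At update $\tau+2$, assign the third factor $\pm e_i$, with the appropriate sign, to the retained leader of row $i$. Assign zero to every other column.

The errors for different rows are orthogonal in the third mode. Each retained row contributes $O(m^{-1/4})$, and each other row contributes $1$. The perturbation satisfies $\|N\|_F^2=O(1/r)$. This candidate therefore has objective value $O(rm^{-1/4})$.

ALS does at least as well, and later updates cannot increase the objective. Since $\tau+2\le t_0+6$, statement 3 follows. ∎
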